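\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{times}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\Proj}{{\mathbf P}}
\newcommand{\tran}{{\mathsf{T}}}
\newcommand{\cJ}{{\mathcal J}}
\newcommand{\cV}{{\mathcal V}}
\newcommand{\pen}{\operatorname{pen}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\rd}{\,\mathrm{d}}

\begin{document}

\title{Elementary Oracle Bounds for Selective Factor Extraction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of She's oracle inequalities for selective reduced rank regression, under both the group $\ell_0$ and the group $\ell_1$ penalty. The noise is controlled by one lemma, proved by averaging a convex function over a ball. The $\ell_1$ case follows from the same noise bound as the $\ell_0$ case, by differentiating the objective in a single direction. No covering numbers, chaining, concentration theorems or random matrix results are used. The constants are explicit, the noise may be sub-Gaussian with dependent entries, and the design condition is weaker than the original one. The lemma also yields the oracle inequality for the predictive information criterion.
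\end{abstract}

\section{Introduction}
\label{sec:intro}

A regression with $m$ responses and $p$ predictors is easier to interpret when the responses are explained by a few factors, and the factors involve only a few predictors. The coefficient matrix then has a small rank $r$ and a small number $J$ of nonzero rows. \citet{BSW12} estimated such matrices by the rank-constrained group lasso, with a prediction error of order $mr+Jr\log p$ in units of the noise variance. The main theorem of \citet[Theorem~1]{She17} improves this to
\begin{equation}
(J+m-r)r+J\log p, \label{rate}
\end{equation}
for both the group $\ell_0$ and the group $\ell_1$ penalty. In \eqref{rate}, the cost $J\log p$ of finding the predictors is paid once, and not once per factor. The usual bound through the spectral norm of the projected noise misses this, because it multiplies every term by $r$.

The proof in \citet{She17} takes three lemmas. It covers the Grassmann manifold using the entropy theorem of \citet{Szarek82}, applies a chi-squared tail bound on the cover, and passes to a continuous nonconvex penalty by means of a surrogate function and a thresholding step. The shortest alternative known to us treats the projected noise through its Ky Fan norm; see \citet{Giraud11} and \citet[Ch.~8]{Giraud21}. That route is designed for rank and cardinality penalties. It relies on two substantial theorems, the Gaussian concentration inequality for Lipschitz functions and the bound on the expected spectral norm of a Gaussian matrix.

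We prove the whole theorem without any of these tools. There are two simplifications. First, the supremum over all factor directions is bounded by an integral, through Jensen's inequality. The only geometric fact needed is that doubling a body in $\mathbb R^N$ multiplies its volume by $2^N$. Second, the $\ell_1$ penalty needs no stochastic analysis of its own. Rescaling rows cannot raise the rank, so the estimator satisfies a stationarity equation in spite of the rank constraint, and this equation bounds the number of selected rows. Section~\ref{sec:sel} states the result and credits the sources of these ideas. Section~\ref{sec:pic} applies the first idea to Theorem~2 of \citet{She17}. The Appendices contain complete proofs.

Our notation is as follows. A matrix $B=(b_1,\ldots,b_p)^\tran$ has rank $r(B)$, Frobenius norm $\|B\|_F$, spectral norm $\|B\|_2$ and row support $\cJ(B)=\{j:b_j\ne0\}$. We put $J(B)=|\cJ(B)|$ and $\|B\|_{2,1}=\sum_j\|b_j\|_2$, and write $B_\cJ$ for the submatrix of rows indexed by $\cJ$. Finally, $\langle\cdot,\cdot\rangle$ is the trace inner product, $[p]=\{1,\ldots,p\}$ and $a\wedge b=\min(a,b)$.

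\section{Variable Selection under a Rank Constraint}
\label{sec:sel}

\subsection{Model and estimators}

Let $Y=XB^*+E\in\mathbb R^{n\times m}$, where $X\in\mathbb R^{n\times p}$ is a fixed nonzero matrix and $B^*\in\mathbb R^{p\times m}$ is arbitrary. Write $\rho=\|X\|_2$, and let $L(B)=\|XB-XB^*\|_F^2$ be the prediction error of $B$. We assume that, for some $\sigma>0$,
\begin{equation}
\EE\exp\langle E,M\rangle\le\exp(\sigma^2\|M\|_F^2/2),\qquad M\in\mathbb R^{n\times m}. \label{subg}
\end{equation}
Independent $\mathcal N(0,\sigma^2)$ entries satisfy \eqref{subg} with equality.

Given $1\le r\le m$, a selective reduced rank regression estimator $\hat B$ is any measurable choice of a global solution to
\begin{equation}
\min_{B\in\mathbb R^{p\times m}}\ \|Y-XB\|_F^2+\pen(B)\quad\mbox{subject to}\quad r(B)\le r. \label{est}
\end{equation}
The group $\ell_0$ penalty is $\pen(B)=\lambda^2J(B)$. The group $\ell_1$ penalty is $\pen(B)=2\rho\lambda\|B\|_{2,1}$, for which \eqref{est} is equivalent to minimizing $\|Y-XB\|_F^2/(2\|X\|_2)+\lambda\|B\|_{2,1}$ under the same constraint.

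\subsection{Oracle inequalities}

\begin{theorem}\label{thm:main}
Assume \eqref{subg}, and let $\lambda=A\sigma(r+\log p)^{1/2}$ with $A\ge24$. Let $B\in\mathbb R^{p\times m}$ be any matrix with $r(B)\le r$.

(i) Under the group $\ell_0$ penalty,
\[
\EE L(\hat B)\le 3L(B)+3\lambda^2J(B)+128\sigma^2\{3r(m-r)+1\}.
\]

(ii) Under the group $\ell_1$ penalty,
\[
\EE L(\hat B)\le 13L(B)+129K^2\lambda^2J(B)+544\sigma^2\{3r(m-r)+1\},
\]
whenever $K\ge0$ and $\cJ=\cJ(B)$ satisfy
\begin{equation}
\rho\|\Delta_\cJ\|_{2,1}\le K|\cJ|^{1/2}\|X\Delta\|_F+\rho\|\Delta_{\cJ^c}\|_{2,1} \label{cond}
\end{equation}
for all $\Delta\in\mathbb R^{p\times m}$ with $r(\Delta)\le2r$.
\end{theorem}

This contains Theorem~1 of \citet{She17}. The estimators, the order of $\lambda$ and the error terms are the same, including the term $r(m-r)$, which vanishes at full rank. The hypotheses are weaker. The original theorem assumes independent Gaussian errors, and it requires \eqref{cond} for all $\Delta$, with an extra factor $1+\vartheta>1$ on the left. No such margin is needed here, so neither $A$ nor the other constants depend on it.

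The proof first bounds $\langle E,X\Delta\rangle$, for all $\Delta$ of rank at most $2r$, in terms of $\|X\Delta\|_F$ and $J(\Delta)$. Comparing the objective at $\hat B$ and $B$ then leaves one unwanted term, a small multiple of $\lambda^2J(\hat B)$. In part (i) the penalty cancels it. In part (ii) stationarity shows that it can be absorbed into $L(\hat B)$.

Both steps have precedents. The noise bound, Lemma~\ref{lem:noise}, is known up to constants \citep[Lemmas~3 and~4]{She17}, and the gain is in its proof. Replacing a net by an average is the idea behind the variational bounds of \citet{CG17}. Closest to our argument is \citet[Proposition~2]{Zh24}, who used uniform distributions on nested Euclidean balls to bound a spectral norm; see also \citet{LPC25}. We average over a ball of matrices in the spectral norm, which treats all factors at once, and we need no entropy duality. The linearization of a squared norm by an auxiliary Gaussian variable is as in \citet{HKZ12}. Bounding the size of the selected model through the optimality conditions is standard for the convex lasso and group lasso \citep{BRT09,LPGT11}, and \citet{BC13} combined it with a noise bound uniform over supports to study refitting. Those papers use it after a prediction bound has been established. Here it is used to establish the prediction bound.

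\section{Model Comparison}
\label{sec:pic}

When the rank is not given, it can be selected together with the row support. With $q=r(X)$, the predictive information criterion of \citet{She17} uses the penalty $P_o(B)=P_o\{J(B),r(B)\}$, where
\[
P_o(J,r)=\sigma^2\{(q\wedge J+m-r)r+J\log(ep/J)\},\qquad P_o(0,0)=0.
\]

\begin{theorem}\label{thm:pic}
Assume \eqref{subg}. If $\hat B$ minimizes $\|Y-XB\|_F^2/2+AP_o(B)$ over $\mathbb R^{p\times m}$ and $A\ge433$, then
\[
\EE\{L(\hat B)+P_o(\hat B)\}\le\inf_{B\in\mathbb R^{p\times m}}\{2L(B)+4AP_o(B)\}+1152\sigma^2.
\]
\end{theorem}

This is Theorem~2 of \citet{She17}, whose definition of the sub-Gaussian scale affects only the constants; see Remark~\ref{rem:scale}. The original proof splits the stochastic term into three parts and uses two chaining lemmas. We use Lemma~\ref{lem:noise} again, after centering each model at its point nearest to $XB^*$, a familiar device in model selection \citep{BBM99}.

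\section{Discussion}

The additive form of \eqref{rate} has a simple explanation in this proof. The rank enters Lemma~\ref{lem:noise} only through the size of an exponential moment, while the scale $16\sigma^2$ at which the moment is taken does not depend on $r$. Summing over supports therefore costs a multiple of $\sigma^2\log p$ per predictor, whatever the rank.

Like the original theorems, ours concern global minimizers. We have not revisited the scale-free criterion or the algorithms of \citet{She17}. Bounded nonconvex penalties are covered in Remark~\ref{rem:other}.

\appendix
\section{Proofs of Theorems}

\subsection{Proof of Theorem \ref{thm:main}}

The following lemma is proved in Appendix~\ref{app:lem}.

\begin{lemma}\label{lem:noise}
Assume \eqref{subg}. Let $\Proj$ be an orthogonal projection of rank $d$ in $\mathbb R^n$, let $0\le r\le m$, and define
\[
Z(\Proj,r)=\sup\{\langle E,M\rangle:\ M=\Proj M,\ r(M)\le2r,\ \|M\|_F\le1\}.
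\]
Then $\EE\exp\{Z(\Proj,r)^2/(16\sigma^2)\}\le2^{dr+4r(m-r)}$.
\end{lemma}

Let $\mu=4\sigma(r+\log p)^{1/2}$, so that $\lambda\ge6\mu$. For $\mathcal I\subset[p]$, let $\Proj_{\mathcal I}$ be the orthogonal projection onto the span of the columns of $X$ indexed by $\mathcal I$. Put
\[
R=\max_{\mathcal I\subset[p]}\{Z(\Proj_{\mathcal I},r)^2-\mu^2|\mathcal I|\}.
\]
The empty set shows that $R\ge0$. Bounding the maximum by a sum and using Lemma~\ref{lem:noise}, we get
\[
\EE e^{R/(16\sigma^2)}\le2^{4r(m-r)}\sum_{\mathcal I\subset[p]}\Big(\frac{2^r}{e^rp}\Big)^{|\mathcal I|}
\le2^{4r(m-r)}\Big(1+\frac1p\Big)^p\le e^{3r(m-r)+1}.
\]
Hence, by Jensen's inequality,
\begin{equation}
\EE R\le16\sigma^2\{3r(m-r)+1\}. \label{meanR}
\end{equation}
Since $X\Delta=\Proj_{\cJ(\Delta)}X\Delta$, the definition of $R$ gives
\begin{equation}
\langle E,X\Delta\rangle\le\{\mu^2J(\Delta)+R\}^{1/2}\|X\Delta\|_F\quad\mbox{whenever }r(\Delta)\le2r. \label{noise}
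\end{equation}

Write $L=L(B)$, $J=J(B)$, $\hat L=L(\hat B)$, $\hat J=J(\hat B)$, and take $\Delta=\hat B-B$. Then $r(\Delta)\le2r$, $J(\Delta)\le J+\hat J$ and $\|X\Delta\|_F^2\le2(\hat L+L)$. The optimality of $\hat B$ gives
\begin{equation}
\hat L\le L+\pen(B)-\pen(\hat B)+2\langle E,X\Delta\rangle. \label{basic}
\end{equation}
By \eqref{noise}, the last term is at most $\|X\Delta\|_F^2/4+4\mu^2J(\Delta)+4R$. Therefore
\begin{equation}
\hat L\le3L+2\{\pen(B)-\pen(\hat B)\}+8\mu^2(J+\hat J)+8R. \label{master}
\end{equation}

\medskip
\emph{Part (i).} Here $\pen(B)-\pen(\hat B)=\lambda^2(J-\hat J)$. As $8\mu^2\le\lambda^2$, \eqref{master} gives $\hat L\le3L+3\lambda^2J+8R$. Now apply \eqref{meanR}.

\medskip
\emph{Part (ii).} Let $D$ be obtained from $\hat B$ by scaling each nonzero row to unit length, so that $J(D)=\hat J$ and $\|XD\|_F\le\rho\hat J^{1/2}$. Both $D$ and $\hat B+tD$ are row rescalings of $\hat B$, and so have rank at most $r$. For small $|t|$ we have $\|\hat B+tD\|_{2,1}=\|\hat B\|_{2,1}+t\hat J$. The objective at $\hat B+tD$ must have zero derivative at $t=0$, and together with \eqref{noise} this gives
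\[
\rho\lambda\hat J=\langle XB^*-X\hat B+E,XD\rangle\le\{\hat L^{1/2}+(\mu^2\hat J+R)^{1/2}\}\,\rho\hat J^{1/2}.
\]
Thus $\lambda^2\hat J\le2\hat L+2\mu^2\hat J+2R$, which also holds if $\hat J=0$. Since $\lambda^2\ge36\mu^2$,
\begin{equation}
8\mu^2\hat J\le(\hat L+R)/2. \label{size}
\end{equation}
Next, the triangle inequality and \eqref{cond} give
\begin{align}
2\{\pen(B)-\pen(\hat B)\}&\le4\lambda\rho(\|\Delta_\cJ\|_{2,1}-\|\Delta_{\cJ^c}\|_{2,1})\notag\\
&\le4\lambda KJ^{1/2}\|X\Delta\|_F\le(\hat L+L)/4+32K^2\lambda^2J. \label{pendiff}
\end{align}
Substituting \eqref{size} and \eqref{pendiff} into \eqref{master}, and using $32\mu^2\le\lambda^2$, we obtain
\[
\hat L\le13L+(128K^2+1)\lambda^2J+34R.
\]
If $J\ge1$, apply \eqref{cond} to $B$ with its nonzero rows scaled to unit length. This gives $\rho J\le K\rho J$, so $K\ge1$. The middle term is therefore at most $129K^2\lambda^2J$, and \eqref{meanR} completes the proof. \qed

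\begin{remark}\label{rem:other}
\citet{She17} notes that part (i) extends to other bounded penalties. This too follows from \eqref{noise}. Let $\pen(B)=2\sum_jP(\rho\|b_j\|_2)$, where $P(t)\ge P_H(t)=\{\lambda^2-(\lambda-t)_+^2\}/2$ for $t\ge0$. For $\Delta=(\delta_1,\ldots,\delta_p)^\tran$ of rank at most $2r$, put
\[
F(\Delta)=2\langle E,X\Delta\rangle-\frac14\|X\Delta\|_F^2-\frac12\sum_jP_H(\rho\|\delta_j\|_2).
\]
If $0<\|\delta_j\|_2<\lambda/\rho$, let the length of this row vary over $[0,\lambda/\rho]$ with its direction fixed. Then $F$ is a quadratic in the length with leading coefficient $(\rho^2-\|x_j\|_2^2)/4\ge0$, where $x_j$ is the $j$th column of $X$. So the length can be moved to an endpoint without lowering $F$ or raising the rank. Once all such rows have been moved, the penalty in $F$ equals $\lambda^2J(\Delta)/4\ge4\mu^2J(\Delta)$, and \eqref{noise} gives $F\le4R$. Hence $F\le4R$ at the original $\Delta$ as well. Inserting this in \eqref{basic}, and using that $P_H$ is nondecreasing and subadditive, we get
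\[
\hat L\le3L+5\sum_jP(\rho\|b_j\|_2)+8R.
\]
If $P(0)=0$ and $P\le C\lambda^2$, the sum is at most $C\lambda^2J$. The endpoint argument is a form of Lemma~2 of \citet{She17}; see also \citet{SBA15}. It is not needed for either theorem.
\end{remark}

\subsection{Proof of Theorem \ref{thm:pic}}

Index the models by $\alpha=(\mathcal I,r)$, where $\mathcal I\subset[p]$ and $0\le r\le|\mathcal I|\wedge m$. The set $\mathcal M_\alpha=\{M:M=\Proj_{\mathcal I}M,\ r(M)\le r\}$ is closed, so it has a nonrandom point $M_\alpha$ nearest to $M^*=XB^*$. Define
\[
\xi_\alpha=\frac{\langle E,M_\alpha-M^*\rangle}{\|M_\alpha-M^*\|_F},\qquad T_\alpha=\max\{Z(\Proj_{\mathcal I},r),|\xi_\alpha|\},
\]
with $\xi_\alpha=0$ if $M_\alpha=M^*$. For $M\in\mathcal M_\alpha$, the matrix $M-M_\alpha$ is fixed by $\Proj_{\mathcal I}$ and has rank at most $2r$. Also $\|M_\alpha-M^*\|_F\le\|M-M^*\|_F$. Hence
\begin{equation}
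\langle E,M-M^*\rangle\le T_\alpha(\|M-M_\alpha\|_F+\|M_\alpha-M^*\|_F)\le3T_\alpha\|M-M^*\|_F. \label{center}
\end{equation}

Apply Lemma~\ref{lem:noise} to $E$, with $d\le q\wedge|\mathcal I|$, and also to the $1\times1$ matrix $\xi_\alpha$, with $n=m=d=r=1$. Adding the two bounds gives
\[
\EE e^{T_\alpha^2/(16\sigma^2)}\le3\exp\{3(q\wedge|\mathcal I|+m-r)r\}.
\]
Let $R'=\max_\alpha\{T_\alpha^2-48P_o(|\mathcal I|,r)\}$. Reading $(ep/J)^J$ as $1$ at $J=0$, and using $\binom pJ\le(ep/J)^J$, we have
\[
\EE e^{R'/(16\sigma^2)}\le3\sum_{J=0}^p(J+1)\binom pJ\Big(\frac{ep}J\Big)^{-3J}\le3\sum_{J\ge0}(J+1)e^{-2J}\le e^2.
\]
Thus $\EE R'\le32\sigma^2$. Taking $M=X\hat B$ and $\alpha=(\cJ(\hat B),r(\hat B))$ in \eqref{center} gives
\[
2\langle E,X\hat B-M^*\rangle\le L(\hat B)/2+18T_\alpha^2\le L(\hat B)/2+864P_o(\hat B)+18R'.
\]
For any fixed $B$, inequality \eqref{basic} holds with $\pen=2AP_o$, and so
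\[
L(\hat B)/2+(2A-864)P_o(\hat B)\le L(B)+2AP_o(B)+18R'-2\langle E,XB-M^*\rangle.
\]
The last term has mean zero by \eqref{subg}. Taking expectations and multiplying by $2$ proves the theorem. \qed

\begin{remark}\label{rem:scale}
Theorem~2 of \citet{She17} assumes that $\xi=\langle E,M\rangle/(\sigma\|M\|_F)$ satisfies $\EE\xi=0$ and $\EE e^{\xi^2}\le2$ for each $M\ne0$. A standard calculation shows that this implies \eqref{subg} with $2\sigma^2$ in place of $\sigma^2$. For $|t|\le1$, the inequality $e^x\le x+e^{x^2}$ and Jensen's inequality give $\EE e^{t\xi}\le2^{t^2}\le e^{t^2}$. For $|t|>1$, the inequality $t\xi\le t^2/4+\xi^2$ gives $\EE e^{t\xi}\le2e^{t^2/4}\le e^{t^2}$.
\end{remark}

\section{Proof of Lemma \ref{lem:noise}}
\label{app:lem}

\begin{proof}
We may assume $\sigma=1$, and also $r\ge1$, since $Z(\Proj,0)=0$. Write $Z=Z(\Proj,r)$ and $k=(2r)\wedge m$, and consider the positive convex function
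\[
f(W)=\exp(\|\Proj EW\|_F^2/16),\qquad W\in\mathbb R^{m\times k}.
\]
Let $G\in\mathbb R^{n\times k}$ be independent of $E$, with independent $\mathcal N(0,1)$ entries. For fixed $W$ with $\|W\|_2\le2$,
\begin{align}
\EE f(W)=\EE\exp(8^{-1/2}\langle G,\Proj EW\rangle)&\le\EE\exp(\|\Proj GW^\tran\|_F^2/16)\notag\\
&\le\EE\exp(\|\Proj G\|_F^2/4)=2^{dk/2}\le2^{dr}. \label{fixed}
\end{align}
The first equality follows by integrating over $G$. The first inequality is \eqref{subg} applied conditionally on $G$. The last equality holds because $\|\Proj G\|_F^2$ is chi-squared with $dk$ degrees of freedom.

If $2r\ge m$, then $k=m$. Since $Z\le\|\Proj E\|_F$, the lemma follows from \eqref{fixed} with $W=I$.

If $2r<m$, let $\cV=\{V\in\mathbb R^{m\times k}:\|V\|_2\le1\}$. Each $M$ in the definition of $Z$ satisfies $M=\Proj MVV^\tran$ for some $V\in\cV$ with orthonormal columns. Then $\langle E,M\rangle=\langle\Proj EV,MV\rangle\le\|\Proj EV\|_F$, so $\exp(Z^2/16)\le\sup_{V\in\cV}f(V)$. For $V\in\cV$, the ball $V+\cV$ has centroid $V$ and lies inside $2\cV$. By Jensen's inequality,
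\[
f(V)\le\frac1{\vol(\cV)}\int_{V+\cV}f(W)\rd W\le\frac1{\vol(\cV)}\int_{2\cV}f(W)\rd W.
\]
The right-hand side does not depend on $V$. Taking the supremum over $V$, then expectations, and using \eqref{fixed}, we obtain
\[
\EE\exp(Z^2/16)\le\frac{\vol(2\cV)}{\vol(\cV)}\,2^{dr}=2^{2mr+dr}.
\]
Finally, $2mr\le4r(m-r)$ because $2r<m$.
\end{proof}

\end{document}
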